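# The Price of Missing Parameters: A Plateau in the Ranking Error of Kolmogorov-Arnold Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer ranks the neighbors of a node by scoring them. Fang et al. (2025) measure a family of scoring functions by its Maximum Ranking Distance (MRD), the worst-case distance from a target ranking to one that the family can produce. They show that single-layer Kolmogorov-Arnold Attention (KAA) with $N$ parameters has MRD zero on $N$ suitably represented neighbors. We ask how the error grows when parameters are missing and the representations are chosen as well as possible. With $N-1-k$ parameters, the optimal MRD is $0$ for $k=0$ and $\sqrt2$ for $k=1$. For every $k\ge2$ it is $N+k^{3/2}$, up to a factor $O(\sqrt{\log N})$. Thus the error jumps at the second missing parameter and then stays on a plateau until about $N^{2/3}$ are missing. Our bounds match up to constants when $k\le e^{\sqrt{\log N}}$ or $k\ge N^{2/3}(\log N)^{1/3}$. The circulant representations and the least-squares criterion of the original analysis both give $\Theta(N\sqrt k)$, so neither reveals the plateau.

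## 1 Introduction

Attentive graph neural networks weight each neighbor of a node by a learned score (Veličković et al., 2018). The orders that these scores can take limit what a layer can attend to. Fang et al. (2025) quantify this limit by the Maximum Ranking Distance (MRD). On a circulant matrix of $N=d^2$ neighbor representations, they show that a single spline layer with $d^2$ coefficients produces every ranking.

That construction spends one parameter on each neighbor. It does not say what happens when the neighborhood is slightly larger than the parameter budget. If $k$ parameters are missing, the obvious remedy is to give up on about $k$ nodes. Each may be misplaced by about $N$ positions, for a total Euclidean error of order $N\sqrt k$.

Deciding whether this is optimal raises two issues. First, representations are learned, so a lower bound must hold for all of them. Second, a ranking depends only on the order of the scores, so a good construction may use scores that are nowhere near the ranks.

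We address the first issue by bounding the volume of a neighborhood of the attainable rankings. For the second, we let nodes that already lie near the top of the target absorb all $k$ constraints. This needs help from only $O(\log k)$ other nodes, which we call selectors.

Our contributions are as follows:

- We determine the optimal MRD of single-layer KAA for every parameter budget, up to a factor $O(\sqrt{\log N})$, and up to constants at both ends of the range.
- We construct representations that improve on $N\sqrt k$ by a polynomial factor. At $k\approx N^{2/3}$ the error falls from order $N^{4/3}$ to $O(N\sqrt{\log N})$.
- We compute the exact optimum of the least-squares criterion previously used to evaluate MRD, and show that it has no plateau.

## 2 Related work

### 2.1 Expressive Power of Scoring Functions

Brody et al. (2022) classify attention by whether the top-scoring neighbor can depend on the query. Fang et al. (2025) pass to whole rankings and use the spline layers of Liu et al. (2024). Cover (1967) and Ohsaka and Togashi (2023) count the rankings that linear scores can produce. Bogomolnaia and Laslier (2007) and Rozonoyer et al. (2026) show, in related models, that producing all rankings requires dimension linear in the number of items.

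The closest work on approximation is by Thorburn et al. (2023), who use a count of representable preferences to bound the expected Kendall error from below. Counting cannot detect our plateau. For $k=o(N)$, even the obvious remedy produces an $N^{-o(N)}$ fraction of all rankings, while a ball of radius $N$ contains at least $N^{N/2-o(N)}$ of them. To our knowledge, the optimal worst-case error near full dimension has not been studied.

### 2.2 Oriented Matroids and Shattering

Vectors with signed, rapidly growing entries realize the oriented matroids of Lawrence and Weinberg (1981). Ramírez Alfonsín (2001) and García-Colín and Larman (2015) applied these to McMullen's problem, using paths through a sign matrix to create a positive dependence with few sign changes. Our construction builds on that idea. The additional difficulty is that almost all of the dependence must come from a small set chosen by an adversary.

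Our lower bound uses the shattering lemma of Haussler and Long (1995). Estimating the volume of a neighborhood by counting grid cells follows the tradition of Vitushkin (see Yomdin and Comte, 2004). The least-squares computation uses the vertex argument familiar from Beck and Fiala (1981).

## 3 Preliminary

Throughout, $N\ge3$, $[n]=\{1,\dots,n\}$, norms are Euclidean, and implied constants are absolute.

**Scoring Functions and Score Spaces.** Fix a central node with $N$ neighbors, whose representations form the rows of an *alignment matrix* $\mathbf P\in\mathbb R^{N\times d}$. Single-layer KAA with fixed basis functions $\phi_{c,l}$ assigns the scores

$$s_i=\sum_{c=1}^d\sum_l\theta_{c,l}\,\phi_{c,l}(\mathbf P_{ic}).$$

With $p$ coefficients $\theta_{c,l}$, the score vectors fill a subspace $V\subseteq\mathbb R^N$ of dimension at most $p$. Every such subspace arises, already with $d=p$ and linear basis functions. The same subspaces describe dot-product attention with fixed $p$-dimensional keys and a free query.

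**Maximum Ranking Distance.** A *ranking* is a vector whose entries are a permutation of $[N]$. If $s$ has no ties, let $\operatorname{rk}(s)_i=|\{j:s_j\le s_i\}|$. Following Definition 3 of Fang et al. (2025),

$$\operatorname{MRD}(V)=\max_{\pi}\ \min_{s\in V\text{ without ties}}\|\operatorname{rk}(s)-\pi\|,$$

where $\pi$ ranges over rankings and an empty minimum is infinite. We exclude ties because breaking them favorably would let the zero vector produce every ranking. Breaking them by a fixed order is worth at most one extra parameter.

**Definition 1 (Optimal MRD).** For $0\le k\le N-2$, let $M(N,k)$ be the minimum of $\operatorname{MRD}(V)$ over all subspaces of dimension at most $N-1-k$. We call $k$ the *deficit*.

**Constraint Vectors.** Adding a constant to all scores does not change their order, and enlarging $V$ cannot increase its MRD. Hence $M(N,k)$ is also the minimum over subspaces of codimension $k$ that contain $\mathbf 1$. We call these *admissible*. In particular, $M(N,0)=0$. An admissible space has the form

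$$V=\Big\{s:\sum_i s_ig_i=0\Big\},$$

where the *constraint vectors* $g_1,\dots,g_N\in\mathbb R^k$ span $\mathbb R^k$ and sum to zero.

We call $V$ *generic* if any $k$ of its constraint vectors are linearly independent. Every nonzero vector of $V^\perp$ then has at least $N-k+1\ge3$ nonzero entries. So $V$ lies in no hyperplane $s_i=s_j$, and vectors without ties are dense in $V$.

A finite family *positively spans* $\mathbb R^k$ if its nonnegative combinations fill $\mathbb R^k$. Equivalently, it spans $\mathbb R^k$ and has a linear dependence with all coefficients positive. This property survives small perturbations, invertible linear maps, and positive rescaling of the vectors.

## 4 Methodology

### 4.1 The Selector Construction

Suppose that the constraint vectors of a set $S$ of nodes positively span $\mathbb R^k$. We can then prescribe all scores outside $S$ and satisfy the constraints by giving large scores to $S$. The result is the target ranking with $S$ lifted to the top. Since $|S|\ge k+1$, we want almost all of $S$ to lie near the top already, whatever the target is.

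Let $2\le k\le N/40$. Put $n=8k^2$ and $\ell=\lfloor \log N/(16\log k)\rfloor$. Fix signs $\varepsilon\in\{\pm1\}^{n\times k}$ and a large number $B$, both chosen in Appendix A.4. We use three kinds of nodes.

- **Selectors.** If $\ell\ge1$, take one node for each vector $\sum_{j\in J}\pm B^{\gamma_j}e_j$ with $J\subseteq[k]$, $1\le|J|\le\ell$ and $\gamma_j\in[kn]$. If $\ell=0$, take one node for each vector $\pm e_j$.
- **An anchor.** One node receives the negative of the sum of all other constraint vectors.
- **Ordinary nodes.** The remaining nodes are spread as evenly as possible over *locations* $x\in[n]$. A node at location $x$ receives
$$g(x)=\big(\varepsilon_{x,1}B^{x},\ \varepsilon_{x,2}B^{2x},\ \dots,\ \varepsilon_{x,k}B^{kx}\big).$$

Finally, we perturb the vectors slightly, keeping their sum zero, to make the space generic.

The key property is that *any* $7k+1$ locations contain $k+1$ whose vectors, suitably weighted, nearly cancel in all but $O(\log k)$ coordinates. Selectors cancel the remaining coordinates.

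### 4.2 Comparison of Expressive Power

#### 4.2.1 Limitation of Existing Analysis

Fang et al. (2025) make two simplifications. They take $\mathbf P$ to be the first columns of the circulant matrix with rows $(i,i+1,\dots,N,1,\dots,i-1)$. They also evaluate MRD by fitting the scores themselves to the ranks. For an admissible space, this criterion is

$$\operatorname{Fit}(V)=\max_\pi\min_{s\in V}\|s-\pi\|.$$

Either simplification alone forces an error of order $N\sqrt k$.

**Proposition 1 (Circulant Representations and Score Fitting).** *Let $N\ge6$, $1\le k\le N-2$ and $w(t)=(t^3-t)/12$.*

*(a) Linear scores on the first $N-1-k$ circulant columns have MRD $\Theta(N\sqrt k)$.*

*(b) The minimum of $\operatorname{Fit}(V)$ over admissible spaces of codimension $k$ is exactly $\sqrt{w(N)-w(N-k)}$, which is $\Theta(N\sqrt k)$.*

The proof is in Appendix A.1.

#### 4.2.2 Theoretical Comparison

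We now drop both simplifications. The first missing parameter costs only one swap of adjacent nodes.

**Proposition 2 (MRD at Deficit One).** $M(N,1)=\sqrt2$.

The proof is in Appendix A.2. At deficit two, some node must move by a constant fraction of the whole list. A second obstruction takes over at larger deficits.

**Proposition 3 (MRD of Arbitrary Representations).** *Every admissible space $V$ of codimension $k$, where $2\le k\le N-2$, satisfies*
$$\operatorname{MRD}(V)\ge\max\Big\{\frac N8,\ \frac{k^{3/2}}{4800}\Big\}.$$

The proof is in Appendix A.3. The selector construction nearly meets both bounds.

**Proposition 4 (MRD of the Selector Construction).** *For $2\le k\le N-2$, there is a generic admissible space $V$ of codimension $k$ with*
$$\operatorname{MRD}(V)=O\Big(N+\frac{N\log k}{\sqrt{\log N}}+k^{3/2}\Big).$$

The proof is in Appendix A.4. Linear scores need $N-1-k$ input coordinates to realize this space. Splines need far fewer.

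**Proposition 5 (Realization by Narrow KAA).** *Let $V$ be generic and admissible of codimension $k$, and let $d\ge k+1$. Some $\mathbf P\in\mathbb R^{N\times d}$ and some single-layer KAA with continuous piecewise linear basis functions produce exactly the rankings of $V$. The layer has $N-1-k$ coefficients, at most $\lceil N/d\rceil$ per input.*

The proof is in Appendix A.5. For $k<\sqrt N$, this includes the shape $N=d^2$ used by Fang et al. Propositions 2–4 together give our main result.

**Theorem 1.** *We have $M(N,0)=0$ and $M(N,1)=\sqrt2$. There are absolute constants $c,C>0$ such that, for $2\le k\le N-2$,*
$$c\,\big(N+k^{3/2}\big)\ \le\ M(N,k)\ \le\ C\Big(N+\frac{N\log k}{\sqrt{\log N}}+k^{3/2}\Big).$$
*In particular, $M(N,\lfloor N^\alpha\rfloor)=N^{\max\{1,\,3\alpha/2\}+o(1)}$ for fixed $0<\alpha<1$.*

The table compares the bounds for large $N$.

| Deficit $k$ | Circulant matrix, or score fitting | Optimal MRD |
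|---|---|---|
| $1$ | $\Theta(N)$ | $\sqrt2$ |
| $2$ to $e^{\sqrt{\log N}}$ | $\Theta(N\sqrt k)$ | $\Theta(N)$ |
| $e^{\sqrt{\log N}}$ to $N^{2/3}(\log N)^{1/3}$ | $\Theta(N\sqrt k)$ | $\Omega(N)$ and $O(N\sqrt{\log N})$ |
| $N^{2/3}(\log N)^{1/3}$ to $N-2$ | $\Theta(N\sqrt k)$ | $\Theta(k^{3/2})$ |

## 5 Conclusion and Outlook

With the best representations, a single spline layer that lacks $N^{2/3}$ parameters ranks almost as well as one that lacks two. This effect depends on scores being free to differ greatly from ranks, which is why least-squares analysis misses it.

We have not closed the gap of at most $O(\sqrt{\log N})$ in the middle range, and we do not know whether $M(N,k)=\Theta(N+k^{3/2})$ there. The construction uses numbers of very different magnitudes, so the behavior at bounded precision is also open. Our results concern what one layer with a fixed grid can express. They make no claim about training, learned grids or deeper networks.

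## A Extra Materials for Section 4

### A.1 Details for Circulant Representations and Score Fitting

*Proof of Proposition 1(a).* Column $c+1$ minus column $c$ equals $\mathbf 1-Ne_{N+1-c}$, as Fang et al. observe. After adding constants, the score space therefore consists of all vectors that are affine in $i$ on the first $k+2$ nodes. It produces exactly the rankings that are monotone on those nodes. Sorting those nodes among their target positions gives error at most $N\sqrt{k+2}$.

For the lower bound, take $t=\min\{\lfloor (k+2)/3\rfloor,\lfloor N/6\rfloor\}\ge k/12$ disjoint consecutive triples among those nodes. Give their middle nodes the top $t$ target ranks and their outer nodes the bottom $2t$. A monotone order puts each middle node below one of its outer nodes. The displacements of these two nodes sum to at least $N-3t\ge N/2$. The squared error is therefore at least $tN^2/8$. ∎

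*Proof of Proposition 1(b).* Center each ranking by subtracting $(N+1)/2$ from every entry, so that it has squared norm $w(N)$. Let $\Pi$ be the convex hull of the centered rankings, and let $W=V^\perp$. Both lie in the zero-sum hyperplane and contain $0$.

Take a vertex $x$ of $\Pi\cap W$, and let $F$ be the smallest face of $\Pi$ containing it. Then $\dim F\le N-1-k$, since otherwise $F\cap W$ would contain a segment with midpoint $x$.

A face of the permutohedron $\Pi$ of dimension $N-u$ is obtained by splitting the nodes into $u$ blocks and assigning an interval of ranks to each. For $F$ we have $u\ge k+1$. Let $n_1,\dots,n_u$ be the block sizes. All points of $F$ have the same orthogonal projection onto the vectors that are constant on blocks. Computing its squared norm at a vertex gives

$$\|x\|^2\ge w(N)-\sum_jw(n_j)\ge w(N)-w(N-u+1)\ge w(N)-w(N-k).$$

The middle inequality holds because $t\mapsto w(t+1)$ is convex on $[0,\infty)$ and vanishes at $0$. Since $x\in W$ is a convex combination of centered rankings, one of them has a projection onto $W$ of norm at least $\|x\|$. That norm is its distance from $V$.

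For equality, let $V$ be spanned by $\mathbf 1$ and the zero-sum vectors supported on the first $N-k$ nodes. The squared norm of the projection of a centered ranking onto $V$ is the sum of squared deviations of $N-k$ distinct integers from their mean. This is at least $w(N-k)$. ∎

### A.2 Details for MRD at Deficit One

*Proof of Proposition 2.* Let $V$ be admissible of codimension one, with normal vector $a\ne0$. Label the nodes so that $a_1\le\dots\le a_N$. Since $\sum_i a_i=0$, every strictly increasing $s$ satisfies

$$\sum_ia_is_i=\frac1N\sum_{i<j}(a_j-a_i)(s_j-s_i)>0.$$

So $V$ misses a ranking, and distinct rankings are at distance at least $\sqrt2$.

Conversely, let $V$ require $s_N$ to be the average of the other scores. Suppose node $N$ is neither first nor last in the target. Choose scores in the target order with $s_N=0$, and rescale the positive ones so that the total is zero. This produces the target. Every other target is one adjacent swap away from such a ranking. ∎

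### A.3 Details for MRD of Arbitrary Representations

We prove the two bounds of Proposition 3 in turn.

**The bound $N/8$.** Consider the vectors of $V^\perp\setminus\{0\}$ with more than $N/2$ positive entries, and those with more than $N/2$ negative entries. These two sets are open, disjoint and exchanged by negation. Since $k\ge2$, the set $V^\perp\setminus\{0\}$ is connected, so it contains a vector $a$ in neither.

Label the nodes so that $a_1\le\dots\le a_N$, and take the target $\pi_i=i$. Put $h=\lfloor N/2\rfloor$. Negative entries have indices at most $h$, and positive entries have indices at least $N-h+1$. The positive entries sum to some $\mu>0$, and the negative entries sum to $-\mu$.

Let $s\in V$ have no ties, and put $\delta=\max_i|\operatorname{rk}(s)_i-i|$. Write $A_t=\{i:\operatorname{rk}(s)_i>t\}$ and $a(A)=\sum_{i\in A}a_i$. With $s_{(t)}$ the $t$-th smallest score, summation by parts gives

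$$0=\sum_ia_is_i=\sum_{t=1}^{N-1}\big(s_{(t+1)}-s_{(t)}\big)\,a(A_t).$$

The gaps are positive and the numbers $a(A_t)$ are not all zero. Hence $a(A_t)<0$ for some $t$.

This $A_t$ contains a negative entry, so $t<h+\delta$. Its complement contains a positive entry, so $t\ge N-h+1-\delta$. Every $i\in A_t$ satisfies $i>t-\delta$, so the negative entries in $A_t$ are among the last $2\delta$ indices of $[h]$. Every $i\notin A_t$ satisfies $i\le t+\delta$, so the positive entries outside $A_t$ are among the first $2\delta$ indices of $\{N-h+1,\dots,N\}$.

Because $a$ is sorted, each of these two groups has absolute sum at most $2\delta\mu/h$. Therefore $0>a(A_t)\ge\mu(1-4\delta/h)$. It follows that $4\delta\ge h+1>N/2$, and so $\|\operatorname{rk}(s)-\pi\|\ge\delta>N/8$.

**A volume lemma.** A set $Z\subseteq\mathbb R^N$ *shatters* $I\subseteq[N]$ if there are thresholds $t_i$ for which the patterns $(\mathbf 1[z_i>t_i])_{i\in I}$, $z\in Z$, fill $\{0,1\}^I$. Haussler and Long (1995) proved that if $F\subseteq\prod_i\{0,\dots,n_i\}$ shatters no set of size greater than $D$, then

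$$|F|\le\sum_{|I|\le D}\ \prod_{i\in I}n_i.\tag{1}$$

For completeness, we recall the induction on $N$. Let $F'$ be the projection of $F$ to the first $N-1$ coordinates. Let $F_v$ contain those $y\in F'$ with $(y,v)\in F$ and $(y,u)\in F$ for some $u<v$. Then $|F|=|F'|+\sum_{v=1}^{n_N}|F_v|$. If $F_v$ shatters $I$, then $F$ shatters $I\cup\{N\}$, and (1) follows.

**Lemma 1.** *Let $Z$ be a finite subset of an axis-parallel cube of side $N$ that shatters no set of size greater than $D$. For a box $K=\prod_i[-\rho_i/2,\rho_i/2]$ with all $\rho_i>0$,*
$$\operatorname{vol}(Z+K)\le\sum_{|I|\le D}N^{|I|}\prod_{i\notin I}\rho_i.$$

*Proof.* Tile $\mathbb R^N$ by translates of $K$, with an independent uniform shift in each coordinate. Up to null events, a cell meets $Z$ exactly when its center lies in $Z+K$. The expected number of such cells is thus $\operatorname{vol}(Z+K)/\prod_i\rho_i$.

Let $n_i$ be the number of grid hyperplanes that cut the cube in direction $i$. These numbers are independent, with means $N/\rho_i$. Any set shattered by the index vectors of the occupied cells is also shattered by $Z$. Apply (1) to the index vectors and take expectations. ∎

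**The bound $k^{3/2}/4800$.** If $k^{3/2}<600N$, this follows from the bound $N/8$. So assume $k^{3/2}\ge600N$, which forces $k\ge600^2$. Put $L=\lfloor k/100\rfloor\ge k/200$ and $q=\lceil N/L\rceil$. Then $q-1<200N/k\le k/2$.

For each $s\in V$ without ties, round its ranks up to multiples of $L$:

$$z(s)_i=L\lceil\operatorname{rk}(s)_i/L\rceil.$$

The set $Z$ of these vectors lies in $[L,L+N]^N$.

Suppose that $Z$ shatters $I$. Each threshold test then has the form $\operatorname{rk}(s)_i>u_iL$ with $u_i\in[q-1]$. Given $s$, choose $\theta_u$ strictly between $s_{(uL)}$ and $s_{(uL+1)}$ for each $u\in[q-1]$. The test becomes the sign of $s_i-\theta_{u_i}$. These $|I|$ linear forms on $V\times\mathbb R^{q-1}$ take every strict sign pattern, so they are linearly independent. Hence

$$|I|\le N-k+q-1\le N-k/2.$$

Let $R=L\sqrt{k/2}$, and let $E$ be the set of points within distance $R$ of a ranking produced by $V$. We bound its volume with a random box. Take independent $Y_i\ge0$ with $\Pr(Y_i\ge y)=e^{-y^2}$, and set $\rho_i=2L(1+Y_i)$. Then $\mathbb E\rho_i\le4L$.

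Fix $x\in E$, with $\|x-\operatorname{rk}(s)\|\le R$. If $LY_i\ge|x_i-\operatorname{rk}(s)_i|$ for all $i$, then $x\in z(s)+K$. This event has probability at least $e^{-R^2/L^2}=e^{-k/2}$. Integrating over $x$ and applying Lemma 1 gives

$$\frac{\operatorname{vol}(E)}{N^N}\le e^{k/2}\sum_{j\ge k/2}\binom Nj\Big(\frac{4L}N\Big)^j\le e^{k/2}\sum_{j\ge k/2}\Big(\frac{4eL}{j}\Big)^j\le2e^{-k/4}<\frac13.$$

Here we used $4eL/j\le0.08e<e^{-3/2}$.

Now draw $x$ uniformly from $[0,N+1]^N$, and let $\pi=\operatorname{rk}(x)$. The $i$-th smallest coordinate of $x$ has mean $i$ and variance $i(N+1-i)/(N+2)$. Therefore $\mathbb E\|x-\pi\|^2=N(N+1)/6$, and Markov's inequality gives $\Pr(\|x-\pi\|>N)\le1/3$.

Some $x\notin E$ thus satisfies $\|x-\pi\|\le N$. The distance from this $\pi$ to every ranking produced by $V$ is at least

$$R-N\ge\frac{k^{3/2}}{300}-\frac{k^{3/2}}{600}=\frac{k^{3/2}}{600}.$$

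This completes the proof of Proposition 3. ∎

### A.4 Details for MRD of the Selector Construction

We prove Proposition 4. Among $N$-tuples of vectors in $\mathbb R^k$ with zero sum, any $k$ of the vectors can be chosen freely. So each $k\times k$ determinant is a nonzero polynomial, and generic tuples are dense.

If $k>N/40$, any generic admissible space suffices, because two rankings differ by at most $N^{3/2}\le(40k)^{3/2}$. From now on, assume $2\le k\le N/40$.

**Choosing the signs.** A *chain* is a sequence of locations $x_0<\dots<x_k$. Coordinate $j\in[k]$ is *bad* for the chain if $\varepsilon_{x_{j-1},j}=\varepsilon_{x_j,j}$. Put $r=\lfloor40\log_2k\rfloor$.

**Lemma 2.** *There are signs $\varepsilon$ such that every set of $7k+1$ locations contains a chain with at most $r$ bad coordinates.*

*Proof.* Choose the signs independently and uniformly. Fix $T=\{t_0<\dots<t_{7k}\}$ and write $\xi(u,j)=\varepsilon_{t_u,j}$. Extend $\xi$ to $u>7k$ by further independent signs. For $u\ge1$, call $(u,j)$ a *change* if $\xi(u,j)\ne\xi(u-1,j)$. These events are independent and have probability $1/2$. Let $\operatorname{next}_j(u)$ be the least $u'>u$ for which $(u',j)$ is a change. It is finite almost surely.

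For $0\le b\le r$, set $\tau_b(0)=0$. With $\tau_{-1}\equiv\infty$, define

$$\tau_b(j)=\min\big\{\operatorname{next}_j(\tau_b(j-1)),\ \ \tau_{b-1}(j-1)+1\big\}.$$

Induction on $j$ gives three facts.

1. We have $\tau_b(j)>\tau_b(j-1)$. By fact 2 at $j-1$, both terms of the minimum exceed $\tau_b(j-1)$.
2. We have $\tau_b(j)\le\tau_{b-1}(j)$. Indeed, $\tau_b(j)\le\tau_{b-1}(j-1)+1\le\tau_{b-1}(j)$ by fact 1.
3. There is a sequence $0=u_0<\dots<u_j=\tau_b(j)$ with $\xi(u_{i-1},i)=\xi(u_i,i)$ for at most $b$ indices $i$. If the first term attains the minimum, extend the sequence for $(b,j-1)$, which adds no such index. Otherwise extend the sequence for $(b-1,j-1)$, which adds at most one.

By fact 3, $T$ contains the required chain unless $\tau_r(k)>7k$. In that case, fact 2 gives $\tau_b(k)>7k$ for every $b$. The waiting times $\omega_{b,j}=\tau_b(j)-\tau_b(j-1)-1\ge0$ then have total $|\omega|\ge6k(r+1)$.

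An array $\omega$ determines all the values $\tau_b(j)$. For it to occur, no pair $(u,j)$ with $\tau_b(j-1)<u<\tau_b(j)$ can be a change. For fixed $j$, these values of $u$ lie in the intervals $(\tau_b(j-1),\tau_{b-1}(j-1)]$, which are disjoint for different $b$. There are thus $|\omega|$ distinct such pairs, and the array has probability at most $2^{-|\omega|}$. Consequently,

$$\Pr(T\text{ fails})\le2^{-3k(r+1)}\sum_\omega2^{-|\omega|/2}=2^{-3k(r+1)}\big(1-2^{-1/2}\big)^{-k(r+1)}\le2^{-k(r+1)}.$$

Since $n=8k^2\le k^5$, there are at most $n^{8k}\le2^{40k\log_2k}<2^{k(r+1)}$ sets $T$. A union bound finishes the proof. ∎

**Cancelling the bad coordinates.** Fix these signs, and put $\ell'=\max\{1,\ell\}$.

**Lemma 3.** *For all sufficiently large $B$ and every chain with at most $r$ bad coordinates, the vectors $g(x_0),\dots,g(x_k)$ together with at most $\lceil r/\ell'\rceil$ selectors positively span $\mathbb R^k$.*

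*Proof.* There are finitely many chains, so it suffices to treat one. Put $\beta_0=0$ and $\beta_j=x_0+\dots+x_{j-1}\in[kn]$ for $j\in[k]$. Let $\Delta=\operatorname{diag}(B^{-\beta_1},\dots,B^{-\beta_k})$. Coordinate $j$ of the rescaled vector $B^{\beta_i-ix_i}\Delta g(x_i)$ is $\varepsilon_{x_i,j}B^{E_{ij}}$, where

$$E_{ij}=(j-i)x_i+\beta_i-\beta_j=\begin{cases}\sum_{u=i}^{j-1}(x_i-x_u),&j>i,\\[2pt] \sum_{u=j}^{i-1}(x_u-x_i),&j\le i.\end{cases}$$

This exponent is zero for $j\in\{i,i+1\}$ and negative otherwise. As $B\to\infty$, the rescaled vector tends to

$$h_i=\varepsilon_{x_i,i}\,e_i+\varepsilon_{x_i,i+1}\,e_{i+1},$$

where terms with an index outside $[k]$ are omitted. The vectors $h_1,\dots,h_k$ form a triangular basis. Writing $\eta_j=\varepsilon_{x_j,j}$, we have

$$\sum_{i=0}^kh_i=\sum_{j=1}^k\big(\varepsilon_{x_{j-1},j}+\varepsilon_{x_j,j}\big)e_j=2\sum_{j\text{ bad}}\eta_je_j.$$

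Split the bad coordinates into at most $\lceil r/\ell'\rceil$ batches $J$ of size at most $\ell'$. If $\ell\ge1$, take the selector $-\sum_{j\in J}\eta_jB^{\beta_j}e_j$ for each batch. If $\ell=0$, take $-\eta_je_j$ for the batch $\{j\}$. In both cases, $\Delta$ maps the selector to a positive multiple of $v_J=-\sum_{j\in J}\eta_je_j$.

Now $\sum_ih_i+2\sum_Jv_J=0$, so the limiting family positively spans $\mathbb R^k$. The rescaled family does so for large $B$, and hence so does the original family. ∎

Fix such a $B$. Only finitely many families of nodes are involved, so the final perturbation can be made small enough to preserve Lemma 3 for all of them.

**Counting the nodes.** Let $Q$ be the number of selectors. If $\ell\ge1$, then $Q\le(2k^2n)^\ell=(16k^4)^\ell\le k^{8\ell}\le\sqrt N$. Otherwise $Q=2k$. Define

$$m=Q+1+(7k+1)\lceil N/n\rceil\le\sqrt N+1+10k+N/k.\tag{2}$$

Since $2\le k\le N/40$, we have $N\ge80$ and $m\le N$. In particular, there are enough nodes for the construction.

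We also have
$$\lceil r/\ell'\rceil=O\Big(1+\frac{\log^2k}{\log N}\Big).\tag{3}$$
Indeed, $\ell\ge\log N/(32\log k)$ if $\ell\ge1$, and $\log N<16\log k$ if $\ell=0$.

**Approximating a target.** Let $\pi$ be any ranking. Each location holds at most $\lceil N/n\rceil$ nodes, so the top $m$ nodes of $\pi$ include ordinary nodes at $7k+1$ distinct locations. Lemmas 2 and 3 give a set $S$ whose constraint vectors positively span $\mathbb R^k$. It consists of $k+1$ of these ordinary nodes and $f\le\min\{Q,\lceil r/\ell'\rceil\}$ selectors. In particular, $|S|\le m$.

Choose $\lambda_i\ge0$ with

$$\sum_{i\in S}\lambda_ig_i=-\sum_{i\notin S}\pi_ig_i-(N+1)\sum_{i\in S}g_i.$$

Set $s_i=N+1+\lambda_i$ on $S$ and $s_i=\pi_i$ elsewhere. Then $s\in V$. After a small perturbation within $V$, it has no ties, places $S$ on top, and keeps all other nodes in their target order.

The displacements are bounded as follows:

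- Each selector in $S$ moves by at most $N$.
- Each ordinary node in $S$ moves by at most $m$.
- Every other node among the top $m$ moves by at most $k+1+f$.
- Each remaining node is overtaken only by selectors, so it moves by at most $f$.

Using $k+1\le m\le N$ and $f\le N$, we obtain

$$\|\operatorname{rk}(s)-\pi\|^2\le fN^2+(k+1)m^2+m(k+1+f)^2+Nf^2\le4fN^2+3(k+1)m^2.$$

By (2), $km^2=O(kN+k^3+N^2/k)=O(N^2+k^3)$. Bounding $f$ by (3) and taking square roots proves Proposition 4. ∎

### A.5 Details for Realization by Narrow KAA

*Proof of Proposition 5.* For each $u\in[N-k]$, genericity gives a vector $v^u\in V$ supported on the window $\{u,\dots,u+k\}$, with $v^u_u\ne0$. These vectors are triangular, so they form a basis of $V$. Scale their entries into $[-1,1]$.

Let $\psi(x)=(1-|x-1|)_+-(1-|x+1|)_+$, a difference of two linear B-splines. It equals $x$ on $[-1,1]$ and vanishes outside $[-2,2]$.

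Write $u=c+(l-1)d$ with $c\in[d]$ and $1\le l\le\lceil N/d\rceil$. For fixed $c$ the windows are disjoint, since $d\ge k+1$. Set $\mathbf P_{ic}=4l+v^u_i$ when node $i$ lies in window $u$, and set all remaining entries to zero. The basis function $\phi_{c,l}(x)=\psi(x-4l)$ then satisfies $\phi_{c,l}(\mathbf P_{ic})=v^u_i$ for every node $i$. Hence the score space is $V$.

Finally, delete one basis function whose vector has a nonzero coefficient in the expansion of $\mathbf 1$. The remaining $N-1-k$ vectors span $V$ modulo constants, so they produce the same rankings. ∎
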